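# The Brøndsted–Rockafellar Theorem for Convex Operators

Claude

*Autonomous unpublished manuscript*

Let $C$ be a closed convex set with dense affine hull in a Banach space $E$, and let $F$ be an order-complete Banach lattice of dimension at least two. We determine when every lower semicontinuous convex operator $C\to F$ has subgradients on a dense set, for three classes of ranges: finite-dimensional lattices and AL-spaces, reflexive sequence lattices, and, if $E$ is separable, lattices containing $c_0$. Whenever the property fails for such a range, some continuous convex operator on $C$ has no subgradient at all. For the positive cone of an infinite-dimensional $L^q$-space and $F=\ell^p$, $1\le p,q<\infty$, the property holds exactly when $p<q$ or $p=q\in\{1,2\}$.

## 1. Introduction

A proper lower semicontinuous convex function on a Banach space is subdifferentiable on a dense subset of its domain. This theorem of Brøndsted and Rockafellar [3] needs no interior points. By contrast, the classical existence theorems for subgradients of convex operators [2, 17] apply at interior or algebraically interior points.

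In his treatment of vector-valued duality, Noll [14, Section 2] points out the lack of an operator version of [3]. His example $x\mapsto(-\sqrt{x_n})$, from the positive cone of $\ell^1$ into $\ell^2$, shows that some restriction is needed, and he works with affine minorants instead (see also [13]). Another way around the difficulty is to enlarge the dual pair [6].

Here we keep ordinary points and bounded linear subgradients, and prove a Brøndsted–Rockafellar theorem under necessary and sufficient conditions on the domain. For a closed convex domain $C$ with dense affine hull and $\dim F\ge2$, the conditions are as follows (Theorem 3).

- For finite-dimensional lattices and AL-spaces, $C-C$ must be absorbing.
- For reflexive sequence lattices, affine maps whose positive parts are bounded on a fixed bounded part of $C$ must satisfy a factorization estimate.
- For order-complete lattices containing $c_0$, and separable $E$, the set $C$ must have interior points.

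The second case is the main one. Its criterion is evaluated for classical spaces in Section 7, and Section 8 draws the consequences for duality.

The existence proof minimizes weighted sums of the coordinates and then selects the weights by a fixed point argument. The latter idea goes back to Negishi [11] in equilibrium theory. We combine it with a parametric variational principle [4, 7, 18] and Lozanovskii's factorization [9]. The criterion is a one-sided relative of the factorization theorems of Nikishin [12] and Maurey [10].

## 2. Conditions on the Domain

Throughout, $E$ is a real Banach space, $F\ne\{0\}$ is an order-complete Banach lattice, and $C\subseteq E$ is closed and convex with dense affine hull. For standard lattice theory see [16]. We write $[u]$ for the projection onto the band generated by $u\in F$. A *portion* of $C$ is a set $C\cap B(x_0,r)$, where $x_0\in C$, $r>0$, and the ball is closed.

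A convex operator $\phi:C\to F$ is *lower semicontinuous* (lsc) if $\langle w,\phi\rangle$ is lsc for each $w\in F'_+$. Its subdifferential is
$$\partial\phi(x)=\{T\in\mathscr L(E,F):T(y-x)\le\phi(y)-\phi(x)\text{ for all }y\in C\}.$$
We study the following properties.

$(\mathrm{BR})$ Every lsc convex operator $C\to F$ has subgradients on a dense subset of $C$.

$(\mathrm{BR})_0$ Every convex operator $C\to F$ that is uniformly continuous on bounded sets has a subgradient at some point.

They will be compared with three conditions on $C$.

$(\mathrm S)$ $C$ has nonempty interior.

$(\mathrm L)$ There are a bounded set $A\subseteq C$ and a constant $M$ with this property: if $h=T+b:E\to F$ is continuous and affine, and $\|h(y)^+\|\le1$ on $A$, then $\|[h(x)^+]T\|\le M$ for some $x\in A$.

$(\mathrm R)$ $C-C$ is absorbing.

A *sequence lattice* is a Banach lattice of real sequences, ordered coordinatewise, in which the unit vectors $e_n$ form a normalized basis. If it is reflexive, its dual is again a sequence lattice. Let $P_J$ be the projection onto the coordinates in $J$. A *weight pair* consists of finitely supported $v\in F_+$, $w\in F'_+$ with $\|v\|=\|w\|=\langle w,v\rangle=1$. It defines the probability $\mu(J)=\sum_{n\in J}v_nw_n$. For sequence lattices we also use the following condition.

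$(\mathrm N)$ There are a nonempty bounded set $A\subseteq C$ and a constant $M$ with this property: if $(v,w)$ is a weight pair and a continuous affine map $h=T+b$ satisfies
$$\|h(y)^+\|\le1,\qquad\langle w,h(y)\rangle\ge-1\qquad(y\in A),\tag{2.1}$$
then $\|P_JT\|\le M$ for some $J$ with $\mu(J)\ge1/2$.

Note that (2.1) implies $\langle w,h(y)^-\rangle\le2$ on $A$. The property in $(\mathrm N)$ passes from $A$ to larger sets and, with a change of $M$, to homothetic images. Thus, if $(\mathrm N)$ holds, any portion may serve as $A$.

We use the scalar *sum rule* in this form [1]: if finitely many proper lsc convex functions on $E$ have the same domain $D$, and $D-D$ is absorbing, then the subdifferential of their sum is the sum of their subdifferentials.

**Lemma 1.** (a) *If $(\mathrm R)$ holds, then $A-A$ is a neighborhood of $0$ for every portion $A$.*

(b) *If $(\mathrm R)$ fails, then on each bounded subset of $C$ there are norm-one functionals of arbitrarily small oscillation.*

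(c) *If $\phi:C\to F$ is lsc and convex, every nonempty relatively open subset of $C$ contains a portion on which $\phi$ is norm bounded.*

*Proof.* For a portion $A$, the set $A-A$ is stable under countable convex combinations, so it has the same interior as its closure [8]. Under $(\mathrm R)$ it is absorbing, and Baire's theorem gives (a). Otherwise its closure can be separated from points of arbitrarily small norm, which gives (b).

For (c), the function $\|\phi^+\|=\sup\{\langle w,\phi\rangle:w\ge0,\ \|w\|\le1\}$ is finite and lsc. By Baire's theorem it is bounded on a portion $A$ inside the given open set. For $w\ge0$, the function $\langle w,\phi\rangle$ has a continuous affine minorant, so it is also bounded below on $A$. Hence $\phi(A)$ is weakly bounded, and therefore bounded. ∎

**Proposition 2.** *We have $(\mathrm S)\Rightarrow(\mathrm L)\Rightarrow(\mathrm R)$. For sequence lattices, $(\mathrm L)\Rightarrow(\mathrm N)\Rightarrow(\mathrm R)$.*

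*Proof.* If $A=B(x,\rho)\subseteq C$, then $\pm\rho[h(x)^+]Tz\le h(x\pm\rho z)^+$ for $\|z\|\le1$. So $(\mathrm L)$ holds with $M=2/\rho$.

Let $g\in E'$ have oscillation at most $1/2$ on the set $A$ of $(\mathrm L)$ or $(\mathrm N)$. Apply that condition to $h=(g-\inf_Ag+1/2)u$, where $u\ge0$ has norm one; for $(\mathrm N)$ take $u=v=w=e_1$. We get $\|g\|\le M$, and $(\mathrm R)$ follows from Lemma 1(b).

Finally, assume (2.1) and apply $(\mathrm L)$ to $(h+4v)/5$. We obtain $x\in A$ such that $\|P_JT\|\le5M$ for $J=\{n:h_n(x)+4v_n>0\}$. Moreover, $4\mu(\mathbb N\setminus J)\le\langle w,h(x)^-\rangle\le2$. ∎

**Theorem 3.** *Let $\dim F\ge2$. Then $(\mathrm{BR})_0$ implies $(\mathrm L)$. Furthermore:*

1. *If $F$ is finite-dimensional or an AL-space, then $(\mathrm{BR})$, $(\mathrm{BR})_0$, and $(\mathrm R)$ are equivalent.*
2. *If $F$ is a reflexive sequence lattice, then $(\mathrm{BR})$, $(\mathrm{BR})_0$, $(\mathrm L)$, and $(\mathrm N)$ are equivalent.*
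3. *If $E$ is separable and $F$ contains a lattice copy of $c_0$, then $(\mathrm{BR})$, $(\mathrm{BR})_0$, and $(\mathrm S)$ are equivalent.*

The proof occupies Sections 3–6.

## 3. A Parametric Variational Principle

The next lemma is a version of the principles in [4, 7, 18]. We include its short proof.

**Lemma 4.** *Let $W$ be a compact metric space, $A$ a portion, and $f:W\times A\to\mathbb R$ bounded. Suppose that $f$ is lsc and convex in the second variable, continuous in the first, and*
$$\liminf_{w'\to w}\ \inf_{y\in A}\big(f(w',y)-f(w,y)\big)\ge0\qquad(w\in W).\tag{3.1}$$
*Then there is a continuous map $x:W\to A$ such that*
$$f(w,x(w))\le f(w,y)+\|y-x(w)\|\qquad(w\in W,\ y\in A).$$

*Proof.* Put $f_1=f$, and suppose that $f_k$ satisfies the hypotheses. By (3.1), $m_k(w)=\inf_yf_k(w,y)$ is lsc. Hence the sets $\{w:f_k(w,y)<m_k(w)+4^{-k}\}$, $y\in A$, form an open cover of $W$. A finite partition of unity and convexity give a continuous $x_k:W\to A$ with
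$$f_k(w,x_k(w))<m_k(w)+4^{-k}.$$
The function $f_{k+1}(w,y)=f_k(w,y)+2^{-k}\|y-x_k(w)\|$ again satisfies the hypotheses.

Suppressing $w$, we have $m_{k+1}\le f_k(x_k)<m_k+4^{-k}$. Therefore
$$m_k+2^{-k}\|x_{k+1}-x_k\|\le f_{k+1}(x_{k+1})<m_k+2\cdot4^{-k}.$$
So $x_k$ converges uniformly to a continuous map $x$. Let $f_\infty=\sup_kf_k$. For $j\le k$ and $y\in A$ we have $f_j(x_k)\le f_\infty(y)+4^{-k}$. Letting first $k$ and then $j$ tend to infinity shows that $x$ minimizes $f_\infty$. The assertion follows because $f_\infty-f$ is $1$-Lipschitz in $y$. ∎

## 4. Subgradients in Sequence Lattices

**Theorem 5.** *If $F$ is a reflexive sequence lattice, then $(\mathrm N)$ implies $(\mathrm{BR})$.*

*Proof.* Let $\phi=(\phi_n)$ be lsc and convex. By Lemma 1(c), it suffices to find a point of subdifferentiability in a portion $A=C\cap B(x_0,r)$ on which $\|\phi\|\le\beta$, where $\beta>0$. Condition $(\mathrm N)$ holds with this $A$ and some $M$, and $A-A$ is a neighborhood of $0$. Until the end of the proof, subgradients are taken relative to $A$.

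Let $W$ be the positive part of the unit ball of $F'$, with the weak topology. It is compact and metrizable. Let $W_m$ consist of its elements supported in $\{1,\dots,m\}$, and write $P_m=P_{\{1,\dots,m\}}$. Put $K=1+4\beta/r$ and
$$f(w,y)=\langle w,\phi(y)\rangle+K\|y-x_0\|.$$
Whenever Lemma 4 applies to $f$ on $W$ or $W_m$, the resulting map satisfies
$$\langle w,\phi(y)-\phi(x(w))\rangle\ge-(K+1)\|y-x(w)\|\qquad(y\in A).\tag{4.1}$$
Taking $y=x_0$ in that lemma also gives $\|x(w)-x_0\|\le r/2$.

*Step 1: A bound independent of the number of coordinates.* Put $\Lambda=2M(\beta+r(K+1))$, and let $x:W_m\to A$ be continuous and satisfy (4.1). We claim that $P_m\phi$ has a subgradient of norm at most $3\Lambda$ at some point of $x(W_m)$.

For $z\in A$, let $\Theta(z)$ be the set of $\theta\in[0,1]^m$ for which there is an operator $S=(s_1,\dots,s_m):E\to P_mF$ with $\|S\|\le\Lambda$ and
$$s_n(y-z)\le\theta_n\big(\phi_n(y)-\phi_n(z)\big)\qquad(y\in A,\ n\le m).$$
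This set is convex. The graph of $\Theta$ is closed, since bounded sequences in $(E')^m$ have weak\* cluster points and each $\phi_n$ is bounded and lsc on $A$.

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^m$. For $\lambda\in\Delta$ put $\mu_n=\frac34\lambda_n+\frac1{4m}$, and let $w=w(\lambda)$ maximize $\prod_{n\le m}w_n^{\mu_n}$ over $W_m$. The maximizer has $w_n>0$ for $n\le m$. It is unique by strict concavity of the logarithm, and hence depends continuously on $\lambda$. Put $v_n=\mu_n/w_n$ for $n\le m$, and $v_n=0$ otherwise. The first-order condition reads $\langle w',v\rangle\le\langle w,v\rangle=1$ for all $w'\in W_m$. Thus $(v,w)$ is a weight pair with probability $\mu$. This is Lozanovskii's factorization of $\mu$.

Let $z=x(w(\lambda))$. By (4.1), $\sum w_n\phi_n$ has a subgradient of norm at most $K+1$ at $z$. The sum rule provides $t_n\in\partial\phi_n(z)$, $n\le m$, with $\|\sum w_nt_n\|\le K+1$. For $T=(t_1,\dots,t_m)$ and $h(y)=T(y-z)$ we obtain
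$$\|h(y)^+\|\le2\beta,\qquad\langle w,h(y)\rangle\ge-2r(K+1)\qquad(y\in A).$$
By $(\mathrm N)$ there is $J\subseteq\{1,\dots,m\}$ with $\|P_JT\|\le\Lambda$ and $\mu(J)\ge1/2$. Hence $1_J\in\Theta(z)$ and $\lambda(J)\ge1/3$.

Consequently the correspondence
$$(\lambda,\theta)\mapsto\{\lambda'\in\Delta:\lambda'\cdot\theta=\min_n\theta_n\}\times\{\theta'\in\Theta(x(w(\lambda))):\lambda\cdot\theta'\ge1/3\}$$
on $\Delta\times[0,1]^m$ has nonempty convex values and closed graph. Kakutani's theorem gives a fixed point $(\lambda,\theta)$. It satisfies $\min_n\theta_n=\lambda\cdot\theta\ge1/3$. If $S$ witnesses $\theta\in\Theta(x(w(\lambda)))$, then $(s_n/\theta_n)_{n\le m}$ is the required subgradient.

*Step 2: An affine minorant.* On $W_m$, the function $f$ is continuous in $w$ uniformly in $y$, so Lemma 4 applies. Step 1 gives $x_m\in A$ and operators $T_m$ with $\|T_m\|\le3\Lambda$ and
$$P_m\phi(x_m)+T_m(y-x_m)\le P_m\phi(y)\qquad(y\in A).\tag{4.2}$$
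Since $F$ is reflexive, the left sides converge weakly along a free ultrafilter, for every $y\in E$. The limit is a continuous affine map below $\phi$ on $A$. Subtracting it does not affect subdifferentiability. After changing $\beta$, $K$, and $\Lambda$ accordingly, we may therefore assume that $\phi\ge0$ on $A$.

*Step 3: Compactness.* Now
$$f(w',y)-f(w,y)\ge-\beta\|(w-w')^+\|.$$
If $w'\to w$ in $W$, then $(w-w')^+$ tends to zero coordinatewise and is dominated by $w$. It tends to zero in norm, because the unit vectors form a basis of $F'$. Thus (3.1) holds on all of $W$, and Lemma 4 gives a single continuous map $x:W\to A$.

Apply Step 1 to its restrictions to the sets $W_m$. We obtain (4.2) again, but now all $x_m$ lie in the norm compact set $x(W)$. Along a free ultrafilter, $x_m\to\bar x$ in norm and $T_m\to T$ in the weak operator topology. Passing to the limit in each coordinate of (4.2), using lower semicontinuity, gives
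$$T(y-\bar x)\le\phi(y)-\phi(\bar x)\qquad(y\in A).$$
As $\|\bar x-x_0\|\le r/2$, convexity extends this inequality to all $y\in C$. ∎

## 5. Subgradients in AL-Spaces

For finite-dimensional $F$, the next result follows at once from the scalar theorem and the sum rule. The general case needs a uniform estimate.

**Proposition 6.** *If $F$ is finite-dimensional or an AL-space, then $(\mathrm R)$ implies $(\mathrm{BR})$.*

*Proof.* After renorming in the first case, $F$ is an AL-space. Then $F'=\mathcal C(\Omega)$ with $\Omega$ Stonean, and $F$ is a projection band in $F''$. Let $\|\phi\|\le\beta$ on a portion $A=C\cap B(x_0,r)$. By [3], the function $\langle1,\phi\rangle$ has a subgradient $s$, relative to $C$, at some $x\in A$.

For a finite clopen partition of $\Omega$, the sum rule gives $s=\sum_Ut_U$ with $t_U\in\partial\langle1_U,\phi\rangle(x)$. For $y\in A$,
$$\sum_U|t_U(y-x)|=2\sum_U\big(t_U(y-x)\big)^+-s(y-x)\le4\beta+2r\|s\|.$$
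By Lemma 1(a), $\sum_U|t_U(z)|\le\Lambda\|z\|$ on $E$, with $\Lambda$ independent of the partition. So the bilinear form $B(\sum\alpha_U1_U,z)=\sum\alpha_Ut_U(z)$ has norm at most $\Lambda$. It satisfies $B(w,y-x)\le\langle w,\phi(y)-\phi(x)\rangle$ for $y\in C$ and positive $w$ in its domain.

Take the limit along an ultrafilter containing the tails of the directed set of partitions. Since step functions are dense in $F'$, we obtain a bounded operator $T:E\to F''$ with $T(y-x)\le\phi(y)-\phi(x)$ on $C$. Composing with the band projection onto $F$ gives a subgradient. ∎

## 6. Necessity of the Conditions

In this section we assume $0\in C$ and write $A_n=C\cap B(0,n)$. Given disjoint positive unit vectors $u_n\in F$, there are positive norm-one functionals $w_n$ with $\langle w_n,u_n\rangle=1$ and $\langle w_n,u_k\rangle=0$ for $k\ne n$. If $\phi=\sum\phi_nu_n$ and $T\in\partial\phi(x)$, then $w_n\circ T\in\partial\phi_n(x)$.

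**Proposition 7.** *If $\dim F\ge2$, then $(\mathrm{BR})_0$ implies $(\mathrm R)$.*

*Proof.* Suppose $(\mathrm R)$ fails. It suffices to construct two convex functions on $C$, uniformly continuous on bounded sets, with no common point of subdifferentiability.

We choose $g_n\in E'$, $a_n,b_n\in C$, and $t_n\in(0,1)$ recursively, writing $\delta_n=t_n\|a_n-b_n\|$ and $\rho_n=1+\|b_n\|$. By Lemma 1(b), choose $g_n$ with
$$\|g_n\|=2n+2+4\sum_{k<n}\|g_k\|,\qquad|g_n|\le2^{-n}\min(1,\delta_1,\dots,\delta_{n-1})\ \text{ on }A_n.$$
Since the multiples of $C-C$ are dense, we can choose $a_n\ne b_n$ with $g_n(a_n-b_n)\le-\frac34\|g_n\|\,\|a_n-b_n\|$. Then take $t_n$ so small that $\delta_n\le1$ and $2^n\rho_n^2t_n^2\le\delta_n/n$. Put
$$C_n=(1-t_n)C+t_nb_n,\qquad\psi_n=\frac{\operatorname{dist}(\cdot,C_n)}{2^nt_n\rho_n},\qquad\phi_1=\sum_n\psi_n,\qquad\phi_2=\sum_ng_n.$$
On $C$ we have $0\le\psi_n(y)\le2^{-n}(1+\|y\|)$. Both series consist of Lipschitz convex functions and converge uniformly on bounded subsets of $C$.

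Suppose $s\in\partial\phi_1(x)$. At $y=(1-t_n)x+t_nb_n$ we have $\psi_n(y)=0$, and $\psi_k(y)\le\psi_k(x)+t_n\psi_k(b_n)$ for all $k$. Hence
$$-t_n\|s\|\,\|b_n-x\|\le\phi_1(y)-\phi_1(x)\le-\psi_n(x)+t_n\rho_n.$$
So $\psi_n(x)\le ct_n\rho_n$ with $c$ independent of $n$, and $\operatorname{dist}(x,C_n)\le c\delta_n/n$.

For large $n$, choose $z_n\in C$ with $\|(1-t_n)z_n+t_nb_n-x\|<\delta_n/4$, and put $y_n=(1-t_n)z_n+t_na_n$. Then $\|y_n-x\|\le2\delta_n$ and $g_n(y_n-x)\le-\|g_n\|\delta_n/2$. Also $x,y_n\in A_n$ for large $n$. Consequently
$$\phi_2(y_n)-\phi_2(x)\le\delta_n\Big(2\sum_{k<n}\|g_k\|-\tfrac12\|g_n\|+1\Big)=-n\delta_n.$$
This excludes a subgradient of $\phi_2$ at $x$. ∎

**Proposition 8.** *$(\mathrm R)$ and $(\mathrm{BR})_0$ together imply $(\mathrm L)$.*

*Proof.* If $(\mathrm L)$ fails, choose continuous affine maps $h_k=T_k+b_k$ such that
$$\|h_k(x)^+\|\le1,\qquad\|[h_k(x)^+]T_k\|>4^k\qquad(x\in A_k).$$
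The operator $\phi=\sum_k2^{-k}h_k^+$ is convex and uniformly continuous on bounded subsets of $C$. Suppose $S\in\partial\phi(x)$. Let $k\ge\|x\|$, $P=[h_k(x)^+]$, $y\in A_1$, and $0<t<1$.

Apply the subgradient inequality at $x+t(y-x)$, estimate all terms but the $k$th by convexity, and apply $P$. This gives
$$PS(y-x)\le P\phi(y)+2^{-k}\Big(PT_k(y-x)\vee\big(-h_k(x)^+/t\big)\Big).$$
As $t\downarrow0$, the expression in large parentheses decreases to $PT_k(y-x)$. On the other hand, $PT_k(y-x)\le Ph_k(y)^+$. Thus
$$PS(y-x)-P\phi(y)\le2^{-k}PT_k(y-x)\le P\phi(y).$$
The outer terms are bounded in norm independently of $k$ and $y\in A_1$. By Lemma 1(a), $2^{-k}\|PT_k\|$ is bounded independently of $k$, a contradiction. ∎

The next construction adapts Noll's square root example.

**Proposition 9.** *Let $E$ be separable and let $F$ contain a lattice copy of $c_0$. Then $(\mathrm{BR})_0$ implies $(\mathrm S)$.*

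*Proof.* By Proposition 7 and Lemma 1(a), $A_1-A_1\supseteq B(0,\rho)$ for some $\rho>0$. Let $(c_j)$ be dense in $C$, and let $x_0=\sum\lambda_jc_j$ be an absolutely convergent convex combination with all $\lambda_j>0$.

Suppose $C$ has empty interior. Separating $C$ from points close to $x_0$, we find affine functions $a_n$, with linear parts of norm one, such that $a_n>0$ on $C$ and $a_n(x_0)\to0$. Since $a_n(c_j)\le a_n(x_0)/\lambda_j$, we have $a_n\to0$ pointwise on $C$.

Let $(u_n)$ be a disjoint positive normalized sequence equivalent to the basis of $c_0$. Then $\phi=-\sum\sqrt{a_n}\,u_n$ is convex and Hölder continuous on $C$. Choose $y_n\in A_1$ with $a_n(y_n)\ge\rho/2$. If $T\in\partial\phi(x)$, differentiation along segments gives
$$\langle w_n,T(y_n-x)\rangle\le-\frac{a_n(y_n)-a_n(x)}{2\sqrt{a_n(x)}}\longrightarrow-\infty,$$
which is impossible. ∎

*Proof of Theorem 3.* Clearly $(\mathrm{BR})$ implies $(\mathrm{BR})_0$. Propositions 7 and 8 give the first assertion. Part (1) follows from Propositions 6 and 7, and part (2) from the first assertion, Proposition 2, and Theorem 5.

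For (3), it remains by Proposition 9 to derive $(\mathrm{BR})$ from $(\mathrm S)$. By Lemma 1(c), the interior points near which $\phi$ is bounded are dense in $C$. At such a point, the vector-valued Hahn–Banach theorem gives a linear support (cf. [17]). It is bounded above by $\phi-\phi(x)$ near that point $x$, and hence continuous. ∎

## 7. The Classical Spaces

We first give two sufficient conditions. The proof of the second is in the spirit of Rosenthal's disjointification arguments [15]. As usual, $p'$ denotes the conjugate exponent.

**Theorem 10.** *Assume $(\mathrm R)$. Then $(\mathrm{BR})$ holds in each of the following cases.*

1. *$F=\ell^p$ with $1<p\le2$, and $E'$ has cotype $2$ or cotype $s<p'$.*
2. *$F$ is a reflexive sequence lattice, and there are a portion $A$, an integer $m$, and $t\in(0,1)$ such that any $m$ sets $ty_j+(1-t)A$, $y_j\in A$, have a common point, while every sum of $m$ disjoint norm-one vectors of $F$ has norm at least $8/t$.*

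*Proof.* We verify $(\mathrm N)$ for a portion $A$ with $A-A\supseteq B(0,\rho)$. Let $(v,w)$ and $h=T+b$ satisfy (2.1), and write $T=(t_n)$.

(1) Here $\mu_n=w_n^{p'}$. Let $I$ be the support of $w$. Since $\langle w,|h(y)|\rangle\le3$ on $A$, the operator
$$U:\ell^\infty(I)\to E',\qquad U\alpha=\sum\alpha_nw_nt_n,$$
has norm at most $6/\rho$.

By Maurey's theorem [5, Theorem 11.14], our cotype hypothesis implies $\pi_{p'}(U)\le c\|U\|$, where $\pi_{p'}$ is the $p'$-summing norm and $c$ depends only on $E$ and $p$. Pietsch's domination theorem [5, Chapter 2] then gives a probability $\nu$ on $I$ with
$$\|U\alpha\|\le(6c/\rho)\Big(\sum\nu_n|\alpha_n|^{p'}\Big)^{1/p'}.$$
The set $J=\{n\in I:\nu_n\le2\mu_n\}$ has $\mu(J)\ge1/2$. Taking $\alpha_n=\gamma_n/w_n$ on $J$ yields $\|\sum_J\gamma_nt_n\|\le(12c/\rho)\|\gamma\|_{p'}$. Hence $\|P_JT\|\le12c/\rho$.

(2) Put $\sigma(J)=\sup_{y\in A}\|P_Jh(y)^-\|$, which is finite. We claim that if $\sigma=\sigma(J)>m$, then there is $J'\subseteq J$ with
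$$\sigma(J')\le\sigma/2,\qquad\mu(J\setminus J')\le8m/\sigma.$$

Start with $J_1=J$. As long as $\sigma(J_j)>\sigma/2$, choose $y_j\in A$ with $\|P_{J_j}h(y_j)^-\|>\sigma/2$, and put
$$B_j=\{n\in J_j:h_n(y_j)^->\sigma v_n/4\},\qquad J_{j+1}=J_j\setminus B_j.$$
Then $\mu(B_j)\le8/\sigma$ and $\|P_{B_j}h(y_j)^-\|\ge\sigma/4$.

Suppose $m$ such steps are possible. There are $z,z_j\in A$ with $z=ty_j+(1-t)z_j$ for all $j\le m$. As the $B_j$ are disjoint,
$$t\sum_jP_{B_j}h(y_j)^-\le P_Jh(z)^-+\sum_jh(z_j)^+.$$
Taking norms gives $2\sigma\le\sigma+m$, a contradiction. This proves the claim.

Starting with $J=\mathbb N$, apply the claim until $\sigma(J)\le32m$. Since $\sigma$ is at least halved each time, the total measure removed is at most $2\cdot8m/(32m)=1/2$. For the final $J$ we have $\|P_JT\|\le2(32m+1)/\rho$. ∎

In particular, if $E$ is a Hilbert space and $F=\ell^p$ with $1\le p\le2$, then $(\mathrm{BR})$ is equivalent to $(\mathrm R)$.

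**Theorem 11.** *Let $1\le p,q<\infty$, let $C$ be the positive cone of an infinite-dimensional $L^q$-space $E$, and let $F=\ell^p$. Then $(\mathrm{BR})$ holds if and only if*
$$p<q\qquad\text{or}\qquad p=q\in\{1,2\}.$$
*In all other cases, some continuous convex operator $C\to\ell^p$ has no subgradient anywhere.*

*Proof.* Condition $(\mathrm R)$ holds. Proposition 6 covers $p=1$, and Theorem 10(1) covers $p=q=2$.

Let $1<p<q$, let $A$ be the positive part of the unit ball, and put $t=\frac12m^{-1/q}$. For $y_1,\dots,y_m\in A$, the point $z=t\bigvee_jy_j$ has norm at most $1/2$, so $(z-ty_j)/(1-t)\in A$ for each $j$. Since $m^{1/p}\ge8/t$ for large $m$, Theorem 10(2) applies.

In the remaining cases $p>1$, and by Theorem 3 it suffices to refute $(\mathrm N)$. For each $\Lambda$ we find an operator $T$ and a weight pair such that
$$\|(Ty)^+\|\le c\|y\|,\qquad\langle w,Ty\rangle\ge-c\|y\|\qquad(y\ge0),\tag{7.1}$$
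with $c$ independent of $\Lambda$, and $\|P_JT\|\ge\Lambda$ whenever $\mu(J)\ge1/2$. We may work between finite-dimensional $L^q$- and $L^p$-spaces, since these occur in $E$ and $F$ as sublattices complemented by positive contractions.

*The case $q<p$.* Take $T=-d^{1/q-1/p}\,\mathrm{Id}:\ell^q_d\to\ell^p_d$, with $v_n=d^{-1/p}$ and $w_n=d^{-1/p'}$. Then (7.1) holds with $c=1$, and $\|P_JT\|\ge d^{1/q-1/p}$ whenever $\mu(J)>0$.

For $p=q\ne2$ we use a discrete substitute for a totally skewed stable law. Let $r=\min(p,p')\in(1,2)$. Let $\eta$ take the value $2^k$ with probability $2^{-kr}$ for $1\le k\le m$, and the value $0$ otherwise. Put $\xi=\mathbb E\eta-\eta$. Since $\mathbb E\eta^r=m$ while $\mathbb E\eta$ stays bounded, we can fix $m$ so that $\|\xi\|_r\ge4\Lambda$. For $s\ge0$,
$$\log\mathbb Ee^{s\xi}\le\mathbb E(e^{-s\eta}-1+s\eta)\le\sum_{k\ge1}2^{-kr}\min(2^ks,4^ks^2)\le c_rs^r,$$
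where $c_r$ depends only on $r$.

Let $\xi_1,\dots,\xi_d$ be independent copies of $\xi$ on a finite probability space $\Omega$. If $a\ge0$ and $\|a\|_r=1$, then $\mathbb E\exp(\sum a_j\xi_j)\le e^{c_r}$. Since $(u^+)^r\le e^u$ for real $u$, it follows that
$$\Big\|\Big(\sum_ja_j\xi_j\Big)^+\Big\|_r\le e^{c_r}\|a\|_r\qquad(a\ge0).\tag{7.2}$$

*The case $1<p=q<2$.* Here $r=p$. Define $T:\ell^p_d\to L^p(\Omega)$ by $Ta=\sum a_j\xi_j$. Take $v=1$ and let $w$ be the expectation, so that $\mu$ is the probability on $\Omega$. Then (7.1) follows from (7.2) and $\mathbb E\xi=0$. By the law of large numbers in $L^1$, for large $d$ and every event $J$ with $\mu(J)\ge1/2$,
$$\|P_JT\|^p\ge\mathbb E\Big(1_J\,\frac1d\sum_j|\xi_j|^p\Big)\ge\frac14\|\xi\|_p^p\ge\Lambda^p.$$

*The case $p=q>2$.* Here $r=p'$. Define $T:L^p(\Omega)\to\ell^p_d$ by $Ty=(\mathbb E(y\xi_j))_j$, and take $v_j=d^{-1/p}$, $w_j=d^{-1/r}$. For $y\ge0$, (7.2) gives
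$$\|(Ty)^+\|_p=\sup_{a\ge0,\ \|a\|_r\le1}\mathbb E\Big(y\sum_ja_j\xi_j\Big)\le e^{c_r}\|y\|_p.$$
Moreover, $|\langle w,Ty\rangle|\le d^{1/2-1/r}\|\xi\|_2\|y\|_p\le\|y\|_p$ for large $d$. Finally, $\|P_JT\|\ge\|\xi\|_r\ge\Lambda$ whenever $\mu(J)>0$. ∎

*Remark.* Noll's example is the case $q=1$, $p=2$. The negative part of Theorem 11 also holds for any infinite-dimensional $L^p$-space as range, since such a space contains $\ell^p$ as a positively complemented sublattice.

## 8. Stability of Perturbed Programs

Let $X$ be a normed space and $\Phi:X\times E\to F\cup\{\infty\}$ a convex bifunction, with $E$ as perturbation space. For $y\in E$, consider the program

$(\mathrm P)_y$ minimize $\Phi(x,y)$, $x\in X$,

with value $\phi(y)=\inf_x\Phi(x,y)$. Its dual in the sense of [14, Section 3] is

$(\mathrm P^*)_y$ maximize $\inf_{x,z}\big(\Phi(x,z)-T(z-y)\big)$, $T\in\mathscr L(E,F)$.

The program is *stable* if the two values agree and the dual value is attained. Call $\Phi$ *admissible over $C$* if $(\mathrm P)_y$ is feasible exactly for $y\in C$, and $\phi$ is $F$-valued and lsc on $C$.

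**Corollary 12.** *Let $\dim F\ge2$, and suppose one of the three cases of Theorem 3 applies. If $C$ satisfies the corresponding condition $(\mathrm R)$, $(\mathrm L)$, or $(\mathrm S)$, then for every admissible bifunction, $(\mathrm P)_y$ is stable for a dense set of $y\in C$. Otherwise there is an admissible bifunction, with value operator continuous on $C$, for which no feasible $(\mathrm P)_y$ is stable.*

*Proof.* The dual objective equals $\inf_{z\in C}(\phi(z)-T(z-y))$. It never exceeds $\phi(y)$, and it equals $\phi(y)$ exactly when $T\in\partial\phi(y)$. Apply Theorem 3, noting that every convex operator $\phi$ on $C$ is the value operator of the bifunction equal to $\phi(y)$ on $X\times C$ and to $\infty$ elsewhere. ∎

## 9. Conclusion

The stability theory of [14] for bifunctions requires the parameter to be an algebraically interior point of the set of feasible parameters. Corollary 12 applies also when that set has no such point, as happens for the positive cone of an infinite-dimensional $L^q$-space with $q<\infty$.

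Theorem 3 does not cover every range. Condition $(\mathrm L)$ is necessary for all order-complete Banach lattices of dimension at least two, but we have not proved it sufficient for nonatomic reflexive lattices. The obstacle is Step 3 of Theorem 5: without atoms, weak convergence $w'\to w$ does not force $\|(w-w')^+\|\to0$. In particular, we leave open whether $(\mathrm{BR})$ holds for the positive cone of $\ell^2$ and $F=L^2[0,1]$.

## References

1. H. Attouch and H. Brezis, Duality for the sum of convex functions in general Banach spaces, *in* "Aspects of Mathematics and Its Applications," pp. 125–133, North-Holland, Amsterdam, 1986.
2. J. M. Borwein, Continuity and differentiability properties of convex operators, *Proc. London Math. Soc.* **44** (1982), 420–444.
3. A. Brøndsted and R. T. Rockafellar, On the subdifferentiability of convex functions, *Proc. Amer. Math. Soc.* **16** (1965), 605–611.
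4. R. Deville and A. Procházka, A parametric variational principle and residuality, *J. Funct. Anal.* **256** (2009), 3568–3587.
5. J. Diestel, H. Jarchow, and A. Tonge, "Absolutely Summing Operators," Cambridge Univ. Press, Cambridge, 1995.
6. S. Drapeau, A. Jamneshan, and M. Kupper, Vector duality via conditional extension of dual pairs, arXiv:1608.08709.
7. P. G. Georgiev, Parametric Borwein–Preiss variational principle and applications, *Proc. Amer. Math. Soc.* **133** (2005), 3211–3225.
8. G. Jameson, "Ordered Linear Spaces," Lecture Notes in Mathematics, Vol. 141, Springer-Verlag, Berlin, 1970.
9. G. Ya. Lozanovskii, On some Banach lattices, *Siberian Math. J.* **10** (1969), 419–431.
10. B. Maurey, Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$, *Astérisque* **11** (1974).
11. T. Negishi, Welfare economics and existence of an equilibrium for a competitive economy, *Metroeconomica* **12** (1960), 92–97.
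12. E. M. Nikishin, Resonance theorems and superlinear operators, *Russian Math. Surveys* **25**, No. 6 (1970), 125–187.
13. D. Noll, Continuous affine support mappings for convex operators, *J. Funct. Anal.* **76** (1988), 411–431.
14. D. Noll, A unified approach to duality in convex programming, *J. Math. Anal. Appl.* **161** (1991), 508–521.
15. H. P. Rosenthal, On subspaces of $L^p$, *Ann. of Math.* **97** (1973), 344–373.
16. H. H. Schaefer, "Banach Lattices and Positive Operators," Springer-Verlag, Berlin, 1974.
17. M. Valadier, Sous-différentiabilité de fonctions convexes à valeurs dans un espace vectoriel ordonné, *Math. Scand.* **30** (1972), 65–74.
18. L. Veselý, A parametric smooth variational principle and support properties of convex sets and functions, *J. Math. Anal. Appl.* **350** (2009), 550–561.
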